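# How Short Can a Phase Be? The Exact Value of History Data for Change Detection in Nonstationary Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active algorithms for nonstationary Multi-armed Bandits (MABs) monitor each arm with a change detector, and assume that changes are far enough apart for it to keep up. The BR-MAB framework adds two ways of reusing past rewards: break-point prediction and recurrent concepts. We ask how much closer the changes can be once history is reused, and give sharp answers as the false-alarm level $\delta$ vanishes. For Gaussian rewards, the limit of all detectors restarted from scratch is set by the largest *eigenvalue* of a tridiagonal matrix. The limit of all detectors with history is set by the largest *diagonal entry* of the same matrix. Reuse therefore shortens the required phases by up to a factor two, and we give a procedure attaining this. The obvious procedure does not. A likelihood ratio test restarted at its estimated break-point can report one change twice with probability at least $\delta^{1/3}$, and once recalibrated it is worse than reusing nothing. Finally, for an arm alternating between two means, recurrent concepts give another factor two if concepts are separated by more than half the change magnitude, and nothing otherwise.

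**Keywords:** Non-stationary MAB · Change Detection · Break-point Prediction · Recurring Concepts

## 1 Introduction

In an abruptly changing MAB, the expected reward of each arm is constant over phases delimited by unknown break-points. Change Detection MABs (CD-MABs) run a Change Detection Test (CDT) on the rewards of each arm, and restart it after every alarm [4, 5, 11]. Their analysis requires a minimum phase length, since a phase has two jobs. Its first rewards reveal the change that opened it, and the remaining ones form the baseline for detecting the next change.

Re et al. [13] observed that a cold restart discards useful data. Their BR-MAB algorithm recovers the rewards between the estimated break-point and the alarm. It also retrieves older rewards when an equivalence test recognizes a recurrent concept. However, they keep the usual assumption on the phase length.

If a reward can be reused, it might do both jobs. How much shorter can the phases then be? Table 1 gives the answer in the simplest case.

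Table 1: Rewards per phase needed to detect all $B$ changes of a Gaussian arm (variance $1/4$) alternating between two means at distance $\varepsilon$. Entries are in units of $\log(1/\delta)/\varepsilon^2$, as $\delta\to0$. The last two rows allow one long initial phase per concept.

| Use of history | Phase length |
|---|---|
| Best cold restart | $1+\cos\frac{\pi}{B+1}$ |
| Restart at the likelihood estimate of the break-point, recalibrated | at least $3$ |
| Best use of history (Algorithm 1) | $1$ |
| Best use of concepts separated by $d\le\varepsilon/2$ | $1$ |
| Best use of concepts separated by $d>\varepsilon/2$ | $1/2$ |

Our results cover Bernoulli and Gaussian rewards, with unequal phases and changes. Specifically:

- we characterize the achievable detection delays, with cold restarts and with history, by matching non-asymptotic bounds (Theorems 1 and 2);
- we attain the limit with history by a *soft break-point* procedure, which is valid under any arm-selection policy and needs no bound on the size or spacing of the changes;
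- we express the two Gaussian limits through a single matrix (Theorem 3);
- we show that restarting at the estimated break-point loses more than it gains (Theorem 4);
- we determine the further gain offered by recurrent concepts (Theorem 5).

## 2 Related Works

CUSUM-UCB [11], M-UCB [5], and GLR-klUCB [4] use cold restarts and are analysed under sufficient conditions on the phase length. The Generalized Likelihood Ratio (GLR) test with unknown pre-change mean is studied by Lai and Xing [10] and Maillard [12]. The latter shows how a short pre-change sample delays or prevents detection. The closest result for several changes is by Yu et al. [17], who restart at each alarm and identify the necessary spacing up to unspecified constants. We obtain the constants for each environment, which is the precision needed to see the effect of reuse.

As for history data, restarting at an estimated break-point is common practice with the change-point formulation [9, 14]. Recurrent concepts come from the concept drift literature [1]. Gafni et al. [7, 8] study the estimation of a changing mean, including the effects of missed changes and of recurrence, and obtain regret rates up to logarithmic factors. We are not aware of earlier sharp limits on the phase length with and without reuse.

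We borrow several ideas. The Gaussian form of our information $J_k$ is, up to normalization, the squared energy governing offline detection [15]. Guarding against overestimating the number of changes follows Frick et al. [6]. Our recursion adapts segment-neighbourhood dynamic programming [2], and the lower bounds use the standard change of measure of sequential analysis [3]. The algebra behind Theorem 3 is a form of the Wall–Wetzel criterion for tridiagonal matrices [16].

## 3 Problem Formulation

Since each arm has its own CDT, we fix one arm. Let $x_1,\dots,x_T$ be its rewards in order of collection. They are either Bernoulli or Gaussian with variance $1/4$. Their means $m_u$ lie in $\Theta=[\eta,1-\eta]$, for a fixed $\eta\in(0,1/2)$, and we set $v=\eta(1-\eta)$. The sequence $m$ is the *environment*.

An index $\nu$ is a *break-point* if $m_\nu\ne m_{\nu+1}$. Let $\nu_1<\dots<\nu_B$ be the break-points, with $\nu_0=0$ and $\nu_{B+1}=T$. Phase $k$ is the interval $(\nu_k,\nu_{k+1}]$, with length $n_k$ and mean $\mu_k$. An interval is *stationary* if $m$ is constant on it.

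A *monitor* raises alarms at possibly randomized stopping times $\tau_1<\tau_2<\cdots$. We set $\tau_{-1}=\tau_0=0$, and define the delays $D_k=\tau_k-\nu_k$.

**Definition 1.** *A monitor* tracks *the environment if it raises exactly $B$ alarms and $1\le D_k\le n_k$ for $k=1,\dots,B$.*

**Definition 2.** *A monitor is* $\delta$-sound *if, in every environment, with probability at least $1-\delta$, each alarm $\tau_k$ is preceded by at least $k$ break-points.*

**Definition 3.** *A monitor is* $\delta$-cold *if, for every $s$ and every environment in which $(s,T]$ is stationary, the probability that $s\in\{\tau_0,\tau_1,\dots\}$ and a later alarm occurs is at most $\delta$.*

Definition 3 covers every CDT with false-alarm probability $\delta$ that is restarted at each alarm, even if it is retuned using the past.

Let $\mathrm{kl}(a,b)$ be the Kullback–Leibler divergence between the reward laws with means $a$ and $b$. It equals $2(a-b)^2$ in the Gaussian case. Define

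$$J(p,q;a,b)=\min_\lambda\{p\,\mathrm{kl}(a,\lambda)+q\,\mathrm{kl}(b,\lambda)\},\qquad J_k(p,q)=J(p,q;\mu_{k-1},\mu_k).$$

The minimum is attained at $\lambda=(pa+qb)/(p+q)$. As a function of $(p,q)$, $J$ is concave, nondecreasing, and homogeneous of degree one. It measures the evidence for a change given by $p$ rewards before it and $q$ after it.

Finally, for a miss probability $\beta\in(0,1)$, we set

$$h=\log\frac1\delta\ge2,\qquad y=\log\frac{4hT^3}{\beta},\qquad h^\pm=\Big[\sqrt h\pm\frac{3\sqrt y}{v}\Big]_+^2 .$$

We have $h^\pm=(1+o(1))h$ whenever $\delta\to0$ and $\log(T/\beta)=o(h)$. Our bounds match in this regime, which allows $B$ to grow and the changes to shrink.

Under a bandit policy, $T$ and the $n_k$ are random, but each $m_u$ is determined before $x_u$ is drawn. The guarantees in Theorems 1(i) and 2(i, ii) hold in this generality, with the realized $T$ and $n_k$. The other results concern fixed environments.

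## 4 The Soft Break-point Algorithm

We first describe the monitors and then analyse them. Let $\bar x_I$ be the average reward on an interval $I$, and let $g(t)=2\log(4ht^3)$. Define

$$F(a,r,b)=J(r-a,\,b-r;\ \bar x_{(a,r]},\bar x_{(r,b]}),\qquad S(s,t)=\Big[\max_{s\le a<r<b\le t}F(a,r,b)-2g(t)\Big]_+,$$

with $S(s,s+1)=0$. Here $F$ is the usual GLR statistic, and $S(s,t)$ is the penalized evidence that $(s,t]$ is not stationary. Our baseline, the *cold GLR monitor*, takes $\tau_k$ to be the first $t$ with $S(\tau_{k-1},t)\ge h+4$.

### 4.1 Soft Break-point Procedure

After an alarm, Algorithm 1 keeps every candidate position $s$ of the break-point, together with the evidence $P(s)$ against it. It raises the next alarm once every candidate is refuted by the *sum* of the old and the new evidence.

> **Algorithm 1** Soft break-point monitor
>
> 1. Set $\mathcal S_0=\{0\}$ and $P_0(0)=0$.
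> 2. For $k=1,2,\dots$:
>    - For $t>\tau_{k-2}$, with $\min\emptyset=\infty$, let
>    $$P_k(t)=\min_{s\in\mathcal S_{k-1},\ s<t}\big\{P_{k-1}(s)+S(\max\{s,\tau_{k-2}\},\,t)\big\}.$$
>    - Raise alarm $\tau_k$ at the first $t>\tau_{k-1}$ with $P_k(t)\ge h+4$.
>    - Keep the candidates $\mathcal S_k=\{s:\tau_{k-2}<s<\tau_k\}$ and their values $P_k(s)$.

The algorithm runs in polynomial time and needs no rewards older than the second-last alarm. Its only parameter is $\delta$.

### 4.2 Recurrent Concepts Test

An equivalence test is meaningful when distinct concepts are not arbitrarily close. We call a sequence *$d$-separated* if any two of its values coincide or differ by at least $d$.

Let $\mathcal L_t(w)$ be the log-likelihood of $x_1,\dots,x_t$ under the means $w\in\Theta^t$. The *recurrent monitor* takes $\tau_k$ to be the first $t>\tau_{k-1}$ with

$$\sup_{w:\ \le k\text{ break-points}}\mathcal L_t(w)\ -\sup_{\substack{w\ d\text{-separated}:\\ \le k-1\text{ break-points}}}\mathcal L_t(w)\ \ge\ h+4+2k\,g(t).\tag{1}$$

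It is given $d$, but not the concepts.

### 4.3 Analysis of Generic Cold Restarts

A *split* is a real vector $q$ with $q_0=0$ and $0\le q_k\le n_k$. It assigns $q_k$ rewards of phase $k$ to detecting change $k$, and the rest to the next baseline.

**Theorem 1.**

*(i) The cold GLR monitor is $\delta$-cold and $\delta$-sound. With probability at least $1-\delta-\beta$, if a split satisfies $J_k(n_{k-1}-q_{k-1},q_k)\ge h^+$ for all $k$, then the monitor tracks, with $D_k\le q_k$.*

*(ii) For any $\delta$-cold monitor, the probability that it tracks and that $J_k(n_{k-1}-D_{k-1},D_k)<h^-$ for some $k$ is at most $\beta$.*

*Proof.* See Appendix A.2.

Thus, the limit of cold restarts is

$$H_{\rm cold}=\max_{\text{splits }q}\ \min_{1\le k\le B}J_k(n_{k-1}-q_{k-1},q_k).$$

Tracking is possible if $H_{\rm cold}\ge h^+$, and has probability at most $\beta$ if $H_{\rm cold}<h^-$. Each delay shortens the next baseline, and this lengthens the next delay.

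### 4.4 Analysis of the Soft Break-point Procedure

History removes the dependence between consecutive delays.

**Theorem 2.**

*(i) Algorithm 1 is $\delta$-sound. More precisely, with probability at least $1-\delta$, there are break-points $c_1<c_2<\cdots$ such that $\tau_{k-2}<c_k<\tau_k$ for each alarm $\tau_k$.*

*(ii) With probability at least $1-\delta-\beta$, if integers $1\le q_k\le n_k$ satisfy $J_k(n_{k-1},q_k)\ge h^+$ for all $k$, then Algorithm 1 tracks, with $D_k\le q_k$.*

*(iii) For any $\delta$-sound monitor, the probability that it tracks and that $J_k(n_{k-1},D_k)<h^-$ for some $k$ is at most $\beta$.*

*Proof.* See Appendix A.3.

The limit of all uses of history is therefore

$$H_{\rm hist}=\min_{1\le k\le B}J_k(n_{k-1},n_k).$$

Monotonicity and the split $q_k=n_k/2$, $k\geq1$, give

$$H_{\rm hist}/2\le H_{\rm cold}\le H_{\rm hist}.\tag{2}$$

For Gaussian rewards, the two limits can be compared exactly.

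**Theorem 3.** *Let the rewards be Gaussian and $\Delta_k=|\mu_k-\mu_{k-1}|$. Let $\Gamma$ be the symmetric tridiagonal $B\times B$ matrix with*

$$\Gamma_{kk}=\frac1{2\Delta_k^2}\Big(\frac1{n_{k-1}}+\frac1{n_k}\Big),\qquad\Gamma_{k,k+1}=\frac1{2n_k\Delta_k\Delta_{k+1}}.$$

*Then*

$$H_{\rm cold}=\frac1{\lambda_{\max}(\Gamma)},\qquad H_{\rm hist}=\frac1{\max_k\Gamma_{kk}}.$$

*Proof.* See Appendix A.4.

Up to signs that do not affect the spectrum, $\Gamma/2$ is the covariance matrix of the relative errors of the changes, estimated from phase averages. With history, each error must have small variance. With cold restarts, every unit linear combination of the errors must have small variance.

### 4.5 Analysis of Plug-in Break-point Prediction

The *plug-in monitor* with threshold $\theta$ starts from $r_0=0$. It takes $\tau_k$ to be the first $t>\tau_{k-1}$ with $\max_rF(r_{k-1},r,t)\ge\theta$, and lets $r_k$ be a maximizer. We allow any correction to the threshold that is $o(\theta)$ uniformly over $t=O(\theta)$, such as the usual logarithmic terms.

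**Theorem 4.**

*(i) For all large $\theta$, there is an environment with one break-point in which the plug-in monitor raises a second alarm with probability at least $e^{-\theta/3}$. Hence, it is $\delta$-sound only if $\theta\ge3h$.*

*(ii) Fix $B$, the means, and $\ell_k>0$, and let $n_k=\lceil\ell_k\theta\rceil$. If $\min_kJ_k(\ell_{k-1},\ell_k)<1$, the probability that it tracks vanishes as $\theta\to\infty$.*

*Proof.* See Appendix A.5.

A sound plug-in monitor thus needs $H_{\rm hist}\ge(3-o(1))h$. By (2), the cold GLR monitor already succeeds when $H_{\rm hist}\ge(2+o(1))h$.

The cause is that a modest fluctuation just before a change can pull the estimate backwards. The true break-point then stays in the window and is reported again. This does not contradict Theorem 4 of [13], which bounds the regret of CUSUM-UCB with a cap on the reused rewards.

### 4.6 Analysis of Recurrent Concepts

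Let $V\subset\Theta$ be a $d$-separated set of $L\ge2$ concepts. Fix means $\mu_0,\dots,\mu_B\in V$ whose first $L$ entries list $V$, and let $n_k=\lceil\ell_kh\rceil$ with fixed $\ell_k>0$. Define

$$V_d=V\cup\{\lambda\in\Theta:|\lambda-a|\ge d\ \text{ for all }a\in V\},$$

$$\kappa_d=\min_{1\le k\le B}\ \min_{\lambda\in V_d}\{\ell_{k-1}\mathrm{kl}(\mu_{k-1},\lambda)+\ell_k\mathrm{kl}(\mu_k,\lambda)\}.$$

**Theorem 5.** *The recurrent monitor is $\delta$-sound on $d$-separated environments. Moreover, as $\delta\to0$:*

*(i) if $\kappa_d<1$, every monitor that is $\delta$-sound on $d$-separated environments tracks with vanishing probability;*

*(ii) if $\kappa_d>1$, there is $\ell_*<\infty$ such that, after raising $\ell_0,\dots,\ell_{L-1}$ to at least $\ell_*$, the recurrent monitor tracks with probability tending to one.*

*Proof.* See Appendix A.6.

Two short phases are hard to distinguish from one new concept at their weighted mean. Recurrence helps with a change exactly when separation rules out that concept.

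## 5 Examples

We evaluate the theorems in closed form, to first order as $\delta\to0$. The arm is Gaussian and alternates between two means at distance $\varepsilon$. Lengths are in units of $h/\varepsilon^2$.

### 5.1 Toy Example

Let all phases have length $1.6$. By Theorem 1, the best cold delays satisfy

$$\frac1{D_k}=2-\frac1{1.6-D_{k-1}}.$$

This gives $D_1\approx0.73$ and $D_2\approx1.17$, after which there is no positive solution. No cold monitor tracks three changes. Algorithm 1 tracks any fixed number of them, each with delay about $0.73$.

### 5.2 Seasonal Setting

With $n$ rewards in every phase, $\Gamma$ is a Toeplitz matrix, and Theorem 3 gives

$$H_{\rm hist}=n\varepsilon^2,\qquad H_{\rm cold}=\frac{n\varepsilon^2}{1+\cos(\pi/(B+1))}.$$

Together with Theorem 4, this yields the first three rows of Table 1.

For the last two rows, take two long phases followed by at least two phases of $\ell h$ rewards. If $d\le\varepsilon/2$, then $V_d$ contains the midpoint of the two means, and $\kappa_d=\ell\varepsilon^2$. If $\varepsilon/2<d\le\varepsilon$, it contains no point strictly between them, and $\kappa_d=2\ell\varepsilon^2$.

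By Pinsker's inequality, the displayed values are lower bounds for any Bernoulli or Gaussian arm with changes of at least $\varepsilon$ and phases of at least $n$ rewards. In particular, suppose that forced exploration pulls an arm at least once in every $\omega$ rounds. Algorithm 1 then tracks that arm, with probability at least $1-\delta-\beta$, whenever its phases last at least $\omega\lceil h^+/\varepsilon^2\rceil$ rounds.

## 6 Conclusion and Future Works

We determined how closely changes can follow one another, with and without history data. Reuse is worth up to a factor two, which a soft break-point attains and the plug-in GLR estimate does not. The further value of recurrent concepts depends on their separation.

These results concern the detection component of a CD-MAB, and we do not claim a better order of regret. The constants are sharp when $\log(T/\beta)=o(\log(1/\delta))$. We have not determined them when $T$ or $1/\beta$ is a power of $1/\delta$, as in common regret tunings. Nor have we determined the best exponent in Theorem 4(i).

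## Appendix A: Proofs

### A.1 Auxiliary Lemmas

Let $A(x)=x\log x+(1-x)\log(1-x)$ for Bernoulli rewards, and $A(x)=2x^2$ for Gaussian rewards. Then $\mathrm{kl}(a,b)=A(a)-A(b)-A'(b)(a-b)$, and $4\le A''\le1/v$ on $\Theta$. For $a,b\in\Theta$, it follows that

$$2(a-b)^2\le\mathrm{kl}(a,b)\le1/v,\qquad|A'(a)-A'(b)|\le|a-b|/v.\tag{3}$$

The reward densities satisfy

$$\log\frac{f_a(x)}{f_b(x)}=\mathrm{kl}(a,b)+(x-a)\big(A'(a)-A'(b)\big).\tag{4}$$

Let $\mathcal G_u$ contain everything that happens before $x_{u+1}$ is drawn, so that it determines $m_{u+1}$. After the game ends, we extend the stream with fictitious rewards having the last mean. Each centred reward is conditionally sub-Gaussian with variance proxy $1/4$. For a stationary interval $I$ with mean $m_I$, let $Z(I)=|I|\,\mathrm{kl}(\bar x_I,m_I)$.

**Lemma 1.** *On an event $\Omega_1$ of probability at least $1-\delta$, every finite family of disjoint stationary intervals $I_j=(s_j,t_j]$ satisfies*

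$$\sum_j\big(Z(I_j)-g(t_j)\big)<h+4\qquad\text{and}\qquad\sum_jS(s_j,t_j)<h+4.$$

*Proof.* Let $\gamma=1-1/h\ge1/2$. For $I=(s,t]$, let $Y(I)=e^{\gamma(Z(I)-g(t))}$ if $I$ is stationary, and $Y(I)=0$ otherwise. Chernoff's bound gives

$$\mathbb P(I\text{ stationary},\ Z(I)\ge z\mid\mathcal G_s)\le2e^{-z}.$$

This also holds under adaptive sampling, because on the event of stationarity the exponential martingale coincides with the i.i.d. one for the mean $m_{s+1}$. Integrating over $z$,

$$\mathbb E[Y(I)\mid\mathcal G_s]\le2h\,e^{-\gamma g(t)}\le\frac1{2t^3}.$$

By successive conditioning, the sum of $\prod_jY(I_j)$ over all finite disjoint families has expectation at most $\prod_{t\ge1}(1+1/(2t^3))^t\le e$. A family violating the first inequality contributes at least $e^{\gamma(h+4)}\ge e^{h+1}$. Markov's inequality proves the first claim.

For the second claim, discard the intervals with $S=0$. In each remaining interval, take the maximizing $(a,r,b)$. Choosing $\lambda=m_{I_j}$ gives $F(a,r,b)\le Z((a,r])+Z((r,b])$. Since $g$ is increasing, the first claim applied to these subintervals concludes the proof. ∎

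Let $\Omega_2$ be the event that, for all $s<t$,

$$\Big|\sum_{u\in(s,t]}(x_u-m_u)\Big|\le\sqrt{\tfrac{t-s}2\log\tfrac{4t^3}\beta}.$$

The Azuma–Hoeffding inequality and a union bound give $\mathbb P(\Omega_2)\ge1-\beta$.

**Lemma 2.** *Let $(s,t]\subseteq(0,T]$ contain the last $p$ rewards of phase $k-1$ and the first $q$ rewards of phase $k$. If $0\le W\le J_k(p,q)$, then on $\Omega_2$*

$$S(s,t)\ge W-\sqrt{Wy}/v-4y.$$

*Proof.* We may assume $p,q\ge1$. Let $J=J_k(p,q)$, with minimizer $\lambda$. The map $(a,b)\mapsto J(p,q;a,b)$ is convex, being a partial minimum of a jointly convex function. Its gradient at $(\mu_{k-1},\mu_k)$ has components $p(A'(\mu_{k-1})-A'(\lambda))$ and $q(A'(\mu_k)-A'(\lambda))$. The tangent inequality, (3), and Cauchy–Schwarz give

$$F(\nu_k-p,\nu_k,\nu_k+q)\ge J-\frac{\sqrt{y/2}}v\big(\sqrt p\,|\mu_{k-1}-\lambda|+\sqrt q\,|\mu_k-\lambda|\big)\ge J-\frac{\sqrt{Jy}}v.$$

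To conclude, note that $F\ge0$, that $[J-\sqrt{Jy}/v]_+$ is nondecreasing in $J$, and that $2g(t)\le4y$. ∎

We will combine Lemma 2 with the following bound, which uses $v\le1/4$ and $y\ge1$:

$$h^+-\frac{2\sqrt{h^+y}}v-8y=\Big(\sqrt h+\frac{3\sqrt y}v\Big)\Big(\sqrt h+\frac{\sqrt y}v\Big)-8y\ge h+4.\tag{5}$$

**Lemma 3.** *Fix an environment with law $\mathbb P$, and obtain $\mathbb Q$ by replacing all means after $s$ by $\lambda\in\Theta$. Suppose that $W=\sum_{u\in(s,t]}\mathrm{kl}(m_u,\lambda)<h^-$. If an event $E$ is determined by time $t$ and $\mathbb Q(E)\le\delta$, then $\mathbb P(E)\le\beta/T^2$.*

*Proof.* By (4), the log-likelihood ratio at time $t$ is $W+\sum_ua_u(x_u-m_u)$, where $\sum_ua_u^2\le W/(2v^2)$ by (3). By Hoeffding's inequality, it exceeds $W+\sqrt{Wy}/(2v)$ with $\mathbb P$-probability at most $e^{-y}$. The condition $W<h^-$ implies $W+\sqrt{Wy}/(2v)\le h-y$. Hence $\mathbb P(E)\le e^{-y}+e^{h-y}\delta=2e^{-y}\le\beta/T^2$. ∎

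The last lemma shows that, if $k$ changes are covered by only $k$ intervals, two of the intervals already carry the evidence of a whole change. Consequently, Algorithm 1 pays its penalty only twice, whatever the value of $k$.

**Lemma 4.** *Let $0=s_0\le\dots\le s_k=\nu_k+q$, with $1\le q\le n_k$. Set $n'_j=n_j$ for $j<k$, and $n'_k=q$. There are weights $e_1,\dots,e_k\in[0,1]$ such that:*

*(a) $(s_{j-1},s_j]$ contains the last $\lceil e_jn_{j-1}\rceil$ rewards of phase $j-1$ and the first $\lceil e_jn'_j\rceil$ rewards of phase $j$;*

*(b) some set of at most two weights has sum at least one.*

*Proof.* Let $z_j$ be $(s_j-\nu_j)/n'_j$ clipped to $[0,1]$, so that $z_0=0$ and $z_k=1$. The weights $e_j=\min\{1-z_{j-1},z_j\}$ satisfy (a).

Call $j$ a *crossing* if $z_{j-1}<1/2\le z_j$. At least one crossing exists, and each has $e_j\ge1/2$. If there are two, (b) holds. If $j$ is the only one, then $z_i<1/2$ for $i<j$, and $z_i\ge1/2$ for $i\ge j$. There are three cases:

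- $e_j=1$;
- $e_j=1-z_{j-1}<1$, in which case $j\ge2$ and $e_{j-1}=z_{j-1}$;
- $e_j=z_j<1$, in which case $j<k$ and $e_{j+1}=1-z_j$.

Each case gives (b). ∎

### A.2 Proof of Theorem 1

(i) On $\Omega_1$, no stationary interval has $S\ge h+4$. Thus, the monitor is $\delta$-cold and $\delta$-sound.

Now work on $\Omega_1\cap\Omega_2$, and assume inductively that $0\le D_{k-1}\le q_{k-1}$. By (3), rounding $q_k$ down reduces $J_k$ by at most $1/v$, so

$$J_k(n_{k-1}-D_{k-1},\lfloor q_k\rfloor)\ge h^+-1/v>0.$$

Lemma 2, (5), and $h^+y\ge1$ give $S(\tau_{k-1},\nu_k+\lfloor q_k\rfloor)\ge h+4$. Hence $D_k\le q_k$. Soundness gives $D_k\ge1$ and excludes further alarms.

(ii) Take $s\in[\nu_{k-1},\nu_k]$ and $t\in(\nu_k,\nu_{k+1}]$ with $J_k(\nu_k-s,t-\nu_k)<h^-$. Define $\mathbb Q$ as in Lemma 3, using the minimizing $\lambda$. Definition 3 gives $\mathbb Q(\tau_{k-1}=s,\tau_k=t)\le\delta$, so this event has $\mathbb P$-probability at most $\beta/T^2$. A union bound over the at most $T^2$ pairs $(s,t)$ concludes the proof. ∎

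### A.3 Proof of Theorem 2

Unrolling the recursion gives

$$P_k(t)=\min\sum_{j=1}^kS\big(\max\{s_{j-1},\tau_{j-2}\},\,s_j\big),\tag{6}$$

where the minimum is over $0=s_0<\dots<s_k=t$ with $s_j\in\mathcal S_j$ for $j<k$.

(i) Work on $\Omega_1$. Let $c_0=0$, and let $c_k$ be the first break-point larger than $\max\{c_{k-1},\tau_{k-2}\}$, or $\infty$ if there is none.

Suppose that $\tau_k$ is the first alarm with $c_k\ge\tau_k$. Then $c_j\in\mathcal S_j$ for $j<k$, so $s_j=c_j$ is admissible in (6) at $t=\tau_k$. The resulting intervals are disjoint and stationary. Lemma 1 gives $P_k(\tau_k)<h+4$, a contradiction.

(ii) Work on $\Omega_1\cap\Omega_2$, and assume that $1\le D_j\le q_j$ for $1\le j<k$. Let $t=\nu_k+q_k$, which exceeds $\tau_{k-1}$, and apply Lemma 4 to any sequence admissible in (6).

Since $\tau_{j-2}\le\nu_{j-1}$, the truncation in (6) removes no reward of phases $j-1$ and $j$. Moreover, $J_j(e_jn_{j-1},e_jn'_j)\ge e_jh^+$. By Lemma 2, the $j$-th term of (6) is at least

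$$e_jh^+-\sqrt{h^+y}/v-4y.$$

All terms are nonnegative. Keeping those given by Lemma 4(b) and using (5), we obtain $P_k(t)\ge h+4$. Hence $D_k\le q_k$. Part (i) gives $D_k\ge1$ and excludes further alarms.

(iii) Take $t\in(\nu_k,\nu_{k+1}]$ with $J_k(n_{k-1},t-\nu_k)<h^-$. Define $\mathbb Q$ as in Lemma 3, with $s=\nu_{k-1}$ and the minimizing $\lambda$. This environment has at most $k-1$ break-points, so $\mathbb Q(\tau_k=t)\le\delta$. Lemma 3 and a union bound over $t$ conclude the proof. ∎

### A.4 Proof of Theorem 3

For Gaussian rewards, $1/J_k(p,q)=(1/p+1/q)/(2\Delta_k^2)$. This gives the formula for $H_{\rm hist}$.

For $z\in\mathbb R^B$, let $w_k=z_k/(\sqrt2\Delta_k)$ and $w_0=w_{B+1}=0$. Then

$$z^\top\Gamma z=\sum_{k=0}^B\frac{(w_k+w_{k+1})^2}{n_k}.$$

Take an optimal split, and let $p_k=n_k-q_k$. Since $H_{\rm cold}>0$, both $p_{k-1}$ and $q_k$ are positive for $1\le k\le B$. By Cauchy–Schwarz, the $k$-th term above is at most $w_k^2/q_k+w_{k+1}^2/p_k$, where the fractions involving $w_0$ and $w_{B+1}$ are omitted. Therefore

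$$z^\top\Gamma z\le\sum_{k=1}^B\frac{z_k^2}{J_k(p_{k-1},q_k)}\le\frac{\|z\|^2}{H_{\rm cold}},$$

so $\lambda_{\max}(\Gamma)\le1/H_{\rm cold}$.

Conversely, by the Perron–Frobenius theorem, $\lambda_{\max}(\Gamma)$ has an eigenvector $z$ with positive entries. Consider the split $q_k=n_kw_k/(w_k+w_{k+1})$. For every $k$,

$$\frac1{J_k(p_{k-1},q_k)}=\frac1{2\Delta_k^2w_k}\Big(\frac{w_{k-1}+w_k}{n_{k-1}}+\frac{w_k+w_{k+1}}{n_k}\Big)=\frac{(\Gamma z)_k}{z_k}=\lambda_{\max}(\Gamma).$$

Hence $H_{\rm cold}\ge1/\lambda_{\max}(\Gamma)$. ∎

### A.5 Proof of Theorem 4

Let $\bar F$ be the statistic $F$ computed on the means instead of the rewards. Setting $R(a,b)=\min_\lambda\sum_{u\in(a,b]}\mathrm{kl}(m_u,\lambda)$, we have

$$\bar F(a,r,b)=R(a,b)-\big[R(a,r)+R(r,b)\big].$$

We call the bracket the *residual*.

If $T=O(\theta)$, then on $\Omega_2$ with $\beta=1/\theta$ we have $F-\bar F=o(\theta)$ uniformly. Indeed, $F$ is a signed sum of three terms $|I|A(\bar x_I)$. If $|I|\ge\sqrt\theta$, the average $\bar x_I$ is uniformly close to its expectation. Otherwise, the term is $O(\sqrt\theta+\log\theta)$. Likewise, moving the arguments of $\bar F$ by $o(\theta)$ changes it by $o(\theta)$. We work on this event.

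(i) Consider first Gaussian rewards. Fix a small $\zeta>0$, and let $n=\lceil\theta/(96.5\,\zeta^2)\rceil$. Let $\mathbb Q$ be the law of three phases with lengths $100n$, $n$, $100n$ and means $\frac12$, $\frac12+4\zeta$, $\frac12+11\zeta$. We measure time in units of $n$ and statistics in units of $2\zeta^2n$. The threshold is then $48.25+o(1)$.

*First alarm.* For $t\le101$, we have $\bar F(0,r,t)\le R(0,101)=1600/101<16$. On the other hand,

$$\bar F(0,100,101.4)=\frac{100\cdot1.4}{101.4}\cdot6^2>49.$$

Thus $101<\tau_1\le101.4+o(1)$.

*Estimated break-point.* At $r=100$, the residual equals $J_2(1,\tau_1-101)\le14+o(1)$. For $r\ge101$, it is at least $1600/101>15.8$. For $r\in[100,101]$, it equals $J_1(100,r-100)+J_2(101-r,\tau_1-101)$, which is concave in $r$. It follows that $r_1\le100+o(1)$.

*Second alarm.* Moving the left endpoint below $100$ lengthens the left sample and lowers its mean, and both effects increase $J$. Hence

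$$\bar F(r_1,101,201)\ge J_2(1,100)-o(1)=4900/101-o(1)>48.5.$$

Thus, a second alarm occurs with $\mathbb Q$-probability $1-o(1)$.

Obtain $\mathbb P$ by setting the middle mean to $\frac12$, which leaves a single break-point. Under $\mathbb Q$, the law of large numbers shows that $\log(d\mathbb Q/d\mathbb P)$ equals $16+o(1)$ units with probability $1-o(1)$. Therefore, for large $\theta$,

$$\mathbb P(\text{second alarm})\ge\exp\big(-(16/48.25+o(1))\,\theta\big)\ge e^{-\theta/3}.$$

For Bernoulli rewards, the concavity and monotonicity arguments are unchanged. Since $A''(1/2)=4$, the finitely many numerical values used above converge to their Gaussian counterparts as $\zeta\to0$. All comparisons are strict, so a small fixed $\zeta$ suffices.

(ii) Suppose that the monitor tracks, and assume inductively that $r_{k-1}=\nu_{k-1}+o(\theta)$. The alarm at $\tau_k$ requires

$$\theta-o(\theta)\le R(\nu_{k-1},\tau_k)=J_k(n_{k-1},D_k).$$

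In particular, $D_k$ is of order $\theta$. The residual on $(\nu_{k-1},\tau_k]$ vanishes at $r=\nu_k$, and is of order $\theta$ whenever $|r-\nu_k|$ is. Hence $r_k=\nu_k+o(\theta)$, which completes the induction.

The displayed inequality thus holds for every $k$. For large $\theta$, this contradicts $\min_kJ_k(\ell_{k-1},\ell_k)<1$. ∎

### A.6 Proof of Theorem 5

*Soundness.* Suppose that $m$ is $d$-separated and has at most $k-1$ break-points before $t$. The second supremum in (1) is then at least $\mathcal L_t(m)$. For any $w$ in the first supremum, the break-points of $w$ and $m$ cut $(0,t]$ into at most $2k$ stationary intervals. Each such interval $I$ contributes at most $Z(I)$ to $\mathcal L_t(w)-\mathcal L_t(m)$. By Lemma 1, condition (1) fails on $\Omega_1$.

In the rest of the proof we take $\beta=1/h$, so that $y=O(\log h)$.

(i) Let $k$ and $\lambda\in V_d$ attain $\kappa_d$. Replacing all means after $\nu_{k-1}$ by $\lambda$ gives a $d$-separated environment with at most $k-1$ break-points. Thus $\mathbb Q(\tau_k\le\nu_{k+1})\le\delta$. For large $h$, Lemma 3 applies with $t=\nu_{k+1}$, since $W=\kappa_dh+O(1)<h^-$. Hence $\mathbb P(\tau_k\le\nu_{k+1})\to0$.

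(ii) The compact sets

$$U_\rho=\{\lambda\in\Theta:\ \text{for all }a\in V,\ |\lambda-a|\le\rho\ \text{ or }\ |\lambda-a|\ge d-\rho\}$$

decrease to $V_d$ as $\rho\downarrow0$. We can therefore choose $\rho>0$ and $c\in(0,1]$ such that the minimum defining $\kappa_d$, taken over $U_\rho$, is at least $1+c$. This remains true when the $\ell_k$ are raised. Set $\ell_*=\max\{\rho^{-2},2d^{-2}\}$.

Let $t=\nu_{k+1}$, and let $w$ be $d$-separated with at most $k-1$ break-points. We claim that

$$\sum_{u\le t}\mathrm{kl}(m_u,w_u)\ge(1+c)h.\tag{7}$$

Partition $(0,t]$ into $k$ intervals on which $w$ is constant, and take the weights of Lemma 4. There are three cases.

- If $k<L$, then (3) gives $J_j(n_{j-1},n_j)\ge\ell_*d^2h\ge2h$ for all $j\le k$. Interval $j$ contributes at least $2e_jh$, and (7) follows.
- If $k\ge L$ and some $a\in V$ is farther than $\rho$ from every value of $w$, the initial phase with mean $a$ contributes at least $2\rho^2\ell_*h\ge2h$.
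- Otherwise, every $a\in V$ is within $\rho$ of some value of $w$. Separation then places all values of $w$ in $U_\rho$. Interval $j$ contributes at least $e_j(1+c)h$, and (7) follows.

On $\Omega_2$, apply (3) and (4) to the at most $2k$ intervals on which both $m$ and $w$ are constant. Uniformly in $w$,

$$\mathcal L_t(m)-\mathcal L_t(w)\ge(1+c)h-2k\sqrt{Ty}/v=(1+c-o(1))h.$$

The first supremum in (1) is at least $\mathcal L_t(m)$, and the threshold is $(1+o(1))h$. By induction, for large $h$ we have $\tau_k\le\nu_{k+1}$ for every $k$. Together with soundness, this shows that the monitor tracks on $\Omega_1\cap\Omega_2$, whose probability tends to one. ∎
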